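# On Sequential Tests, Bandits, and Dating with Interval Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential decisions about an unknown quality when each observation is a random interval that contains the quality and is equally likely under all of its points. Examples include uniform noise, interval censoring, and the Dating Problem of Standley and Roytman.

For every such observation model and every prior, we solve exactly the Bayes sequential test of whether the quality exceeds a cutoff, provided that the ratio of loss to sampling cost does not decrease with distance from the cutoff. The optimal rule is given by one number and two functions of one variable, which satisfy explicit reservation equations. The same method gives the Gittins index for every prior with a finite mean.

We also consider search in an infinite pool, where a candidate's quality must be certified and she may refuse with a probability that depends on it. For every prior and every such observation model, the two-threshold strategy of Standley and Roytman, with its threshold optimized, is within a factor of 2 of the optimal expected number of dates. The factor 2 is sharp.

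## Introduction

A woman has an unknown quality $q$, drawn from a known prior $F$ on the real line. Each date with her shows a man an independent random interval $I$ with law $P_q$. We call a measurable family $(P_q)_{q\in\mathbb R}$ an *interval channel* if

* $P_q(q\in I)=1$ for every $q$, and
* any two laws $P_q$ and $P_{q'}$ agree on the intervals that contain both $q$ and $q'$.

The second condition is known as coarsening at random [8]. After $n$ dates the man knows that $q$ lies in $J_n=I_1\cap\dots\cap I_n$, where $J_0=\mathbb R$. Whenever $F(J_n)>0$, his posterior is $F$ conditioned on $J_n$.

The *unit channel* of Standley and Roytman [15] shows a uniformly placed interval of length 1. This is the same as observing $q$ plus uniform noise. Another channel shows the cell containing $q$ in an independent random partition of the line into intervals. A third shows $q+\beta U$ together with the error bar $\beta$, where $U$ is uniform on $[-1,1]$ and $\beta>0$ is an independent random variable. If $\beta$ has the $\chi_3$ distribution, the error $\beta U$ is standard Gaussian.

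Standley and Roytman take a uniform prior and an infinite pool of women, and the man must marry one whose quality is certain to exceed $Q$. They give a strategy that uses $O(\frac1{1-Q}\log\frac1{1-Q})$ dates and suspect that it is optimal up to a constant. They also ask about women who may refuse, and about Gaussian models, where certainty is impossible.

Once mistakes are allowed, deciding about even one woman is a sequential test of the composite hypotheses $q\le Q$ and $q>Q$. We prove four results, each for every interval channel and every prior.

1. We find the Bayes sequential test and its risk, with or without discounting, when loss and cost are integrable and their ratio does not decrease away from $Q$ (Theorem 1).
2. We find the optimal dating strategy when mistakes and refusals are both possible. Here better women must be no more likely to accept, while a proposal to a better woman has no smaller expected value (Theorem 2).
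3. We find the Gittins index when the prior has a finite mean. For the unit channel and a uniform prior of width at most 1, a single function gives the index at every discount factor (Theorem 3).
4. When certainty is required, the strategy of [15] is within a factor of 2 of optimal for arbitrary refusal probabilities, and no smaller factor holds in general (Theorem 4).

The Bayes test of two simple hypotheses is classical [17]. For composite hypotheses and general priors, the available results concern mainly exponential families and Brownian motion. They give the shape of the stopping boundaries [14, 6], free-boundary characterizations [5], or asymptotically optimal rules [12]. Ekström and Wang [6] survey this work and note how rare explicit solutions are. For uniform noise, the closest work treats sequential estimation [16], tests with a fixed sample size [3], and finite-horizon bandits with conjugate priors [7]. Gittins indices are explicit for one-dimensional diffusions [10], and exact search in an infinite pool is understood when there are two types of candidate [4, 11]. We know of no earlier exact solution of the composite test or of the index problem for general priors, even for uniform noise.

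We borrow three tools. The function $H_X$ below comes from the reservation equations of McCall [13] and Weitzman [18]. The reduction from an infinite pool to one candidate is standard in bandit theory [1]. The use of a least concave majorant to lose only a factor of 2 is familiar from interpolation theory [2].

## Strategy

Call a woman *qualified* if $q>Q$. The man dates her $\tau\ge0$ times and then accepts or rejects her. Each date costs $c(q)\ge0$, a wrong decision costs $\ell(q)\ge0$, and the discount factor is $\gamma\in(0,1]$. He minimizes the risk

$$E\Big[\sum_{n<\tau}\gamma^n c(q)+\gamma^\tau\ell(q)\,1\{\tau<\infty,\ \text{decision is wrong}\}\Big].$$

We assume that $c$ and $\ell$ are $F$-integrable, and that $c>0$ if $\gamma=1$. Our one structural assumption is the following.

**(M)** On each of the sets $q\le Q$ and $q>Q$, the ratio $\ell(q)/c(q)\in[0,\infty]$ does not decrease as $q$ moves away from $Q$. Points where both functions vanish are ignored.

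With a constant cost, (M) covers 0–1 loss, linear loss, and indifference zones.

For an interval $J$ containing $Q$, put

$$s(J)=\int_{J\cap(-\infty,Q]}\ell\,dF,\qquad t(J)=\int_{J\cap(Q,\infty)}\ell\,dF,\qquad C(J)=\int_Jc\,dF.$$

Thus $s$ and $t$ are the unnormalized posterior losses from accepting and from rejecting. Write $s_0=s(\mathbb R)$ and $t_0=t(\mathbb R)$. The channel enters only through the bounded random pair

$$(S,T)=(s(I),t(I)),\qquad I\sim P_Q,$$

whose coordinates may be dependent. The cost enters through

$$f(s)=\sup\Big\{\int_{q\le Q}\phi c\,dF\ :\ 0\le\phi\le1,\ \int_{q\le Q}\phi\ell\,dF\le s\Big\}$$

and the function $g(t)$ defined in the same way on $q>Q$. If $c$ and $\ell$ are positive constants, then $f(s)=(c/\ell)\min(s,s_0)$.

Write $\wedge$ for minimum. For a bounded random variable $X\ge0$, let

$$H_X(z)=z-\gamma E[z\wedge X],\qquad z\ge0.$$

This function is convex, vanishes at 0, and has right derivative $1-\gamma\Pr[X>z]$. Define

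$$w=\max\{z\ge0:\ H_{S\wedge T}(z)\le f(z)+g(z)\}.\tag{1}$$

Call a function $A$ on $[0,\infty)$ *admissible* if it is nondecreasing, 1-Lipschitz, and zero on $[0,w]$. Its complement $\bar A(s)=(s-w)^+-A(s)$ is then admissible too. We seek admissible $A$ and $B$ with

$$
\begin{aligned}
H_\xi(A(s))&=(f(s)-f(w))^+,&\qquad \xi&=A(S)\wedge\bar B(T),\\
H_\eta(B(t))&=(g(t)-g(w))^+,&\qquad \eta&=\bar A(S)\wedge B(T).
\end{aligned}\tag{2}
$$

Lemma 3 constructs them by a monotone iteration.

**The additive strategy.** Let $J$ be the current intersection. If $Q\notin J$, the correct decision is known, and the man makes it. Otherwise let $s=s(J)$ and $t=t(J)$. He asks for another date if

$$w+A(s)+B(t)<s\wedge t.\tag{3}$$

If (3) fails, he accepts when $s\le t$ and rejects when $t<s$.

When certainty is required, we will study the simpler rule of [15].

**The two-threshold strategy.** Fix $Q'>Q$. The man proposes once $J\subset(Q,\infty)$. Failing that, he rejects once $J\subset(-\infty,Q')$. After a rejection or a refusal he starts again with a new woman.

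## Analysis

We also write $P_q$ and $E_q$ for an entire sequence of dates with a woman of quality $q$. The first lemma lets us compute as though her quality were exactly $Q$.

**Lemma 1:** If an event $\mathcal E$ is determined by the first $n$ intervals, then

$$P_q(\mathcal E,\ Q\in J_n)=P_Q(\mathcal E,\ q\in J_n).$$

**Proof:** The two product measures agree on sequences of intervals that all contain both $q$ and $Q$. ∎

**Lemma 2:** The functions $f$ and $g$ are bounded, nonnegative, nondecreasing, concave, and continuous. Under (M), if $Q\in J$ and $s(J),t(J)>0$, then $C(J)=f(s(J))+g(t(J))$.

**Proof:** We treat $f$, with all integrals taken over $q\le Q$. The first four properties follow from the definition, and they give continuity away from 0. For every $\lambda\ge0$,

$$f(s)\le\lambda s+\int(c-\lambda\ell)^+dF.\tag{4}$$

As $\lambda\to\infty$, the integral tends to $\int_{\ell=0}c\,dF=f(0)$. This gives continuity at 0.

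Now let $J^-=J\cap(-\infty,Q]$ and $\lambda=\inf_{J^-}c/\ell$, which is finite because $s(J)>0$. By (M), $c-\lambda\ell$ is nonnegative on $J^-$ and nonpositive below it. So (4) gives $f(s(J))\le\int_{J^-}c\,dF$, and $\phi=1_{J^-}$ attains this bound. ∎

**Lemma 3:** The number $w$ is well defined, and (2) has an admissible solution. Every admissible solution satisfies

$$A(s)+B(t)\le\max\{(s-w)^+,(t-w)^+\}.\tag{5}$$

**Proof:** The function $\Delta=H_{S\wedge T}-f-g$ is convex and continuous, has $\Delta(0)\le0$, and tends to infinity. So $w$ exists, $\Delta\le0$ on $[0,w]$, and $\Delta(w)=0$. The right derivative of $\Delta$ at $w$ is nonnegative, which says that

$$\mu:=1-\gamma\Pr[S\wedge T>w]\ \ge\ f'(w+)+g'(w+).\tag{6}$$

We claim that $\mu>0$. Otherwise $\gamma=1$ and $S\wedge T>w$ almost surely, so $f(w)+g(w)=H_{S\wedge T}(w)=0$. Then (6) and concavity force $f=g=0$, contradicting $c>0$.

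Given any admissible pair $(A,B)$, form $\xi$ and $\eta$ as in (2). Both vanish when $S\wedge T\le w$. Hence $H_\xi$ and $H_\eta$ have slope at least $\mu$, and we may define

$$A^*(s)=H_\xi^{-1}\big((f(s)-f(w))^+\big),\qquad B^*(t)=H_\eta^{-1}\big((g(t)-g(w))^+\big).$$

These functions are nondecreasing and vanish on $[0,w]$. They are Lipschitz with constants $f'(w+)/\mu$ and $g'(w+)/\mu$, whose sum is at most 1 by (6). So they are admissible and satisfy (5). In particular, every admissible solution of (2) satisfies (5).

Raising $A$ and lowering $B$ raises $\xi$ and lowers $\eta$. This lowers $H_\xi$ and raises $H_\eta$, so it raises $A^*$ and lowers $B^*$. Start from the extreme pair $A=0$, $B(t)=(t-w)^+$ and iterate. The first functions increase and the second decrease. Their pointwise limits are admissible, and they solve (2) by bounded convergence. ∎

Fix an admissible solution of (2), and define

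$$W(s,t)=\min\{s,\ t,\ w+A(s)+B(t)\}.$$

The main step is to split $W$ into three terms, each of which evolves as a one-dimensional running minimum.

**Lemma 4:** For all $s,t\ge0$,

$$W(s,t)-\gamma E\,W(s\wedge S,\ t\wedge T)\le f(s)+g(t),\tag{7}$$

with equality whenever (3) holds.

**Proof:** We first show that

$$W(s,t)=(s\wedge t\wedge w)+\big(A(s)\wedge\bar B(t)\big)+\big(\bar A(s)\wedge B(t)\big).\tag{8}$$

If $s\wedge t\le w$, both sides equal $s\wedge t$. Otherwise the last two terms add up to the least of

$$A+B,\qquad A+\bar A=s-w,\qquad \bar B+B=t-w,\qquad \bar A+\bar B.$$

By (5), the fourth quantity is at least $(s-w)\wedge(t-w)$, so it can be dropped. This proves (8).

The functions $A,\bar A,B,\bar B$ are all nondecreasing. Replacing $(s,t)$ by $(s\wedge S,t\wedge T)$ therefore replaces the three terms of (8) by their minima with $S\wedge T$, $\xi$, and $\eta$ respectively. So the left side of (7) equals

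$$H_{S\wedge T}(s\wedge t\wedge w)+H_\xi\big(A(s)\wedge\bar B(t)\big)+H_\eta\big(\bar A(s)\wedge B(t)\big).$$

Since $\Delta\le0$ on $[0,w]$, the first term is at most $f(s\wedge w)+g(t\wedge w)$. By (2), the other two are at most $(f(s)-f(w))^+$ and $(g(t)-g(w))^+$. These bounds add up to $f(s)+g(t)$.

If (3) holds, then $s,t>w$, $A(s)<\bar B(t)$, and $B(t)<\bar A(s)$. All three bounds are then equalities. ∎

**Theorem 1:** Take any prior, any interval channel, and any $\gamma\in(0,1]$. Let $c,\ell\ge0$ be integrable and satisfy (M), with $c>0$ if $\gamma=1$. Then the additive strategy minimizes the risk among all sequential rules, and the minimum risk is

$$\min\{s_0,\ t_0,\ w+A(s_0)+B(t_0)\}.$$

**Proof:** By conditioning on any random choices, we may consider only deterministic rules. Discard all costs and losses incurred at times $n$ with $Q\notin J_n$. Applying Lemma 1 at each time and integrating over $q$ gives

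$$\text{risk}\ \ge\ E_Q\Big[\sum_{n<\tau}\gamma^nC(J_n)+\gamma^\tau\big(s(J_\tau)\wedge t(J_\tau)\big)1\{\tau<\infty\}\Big].\tag{9}$$

For the additive strategy this is an equality.

Put $V(J)=W(s(J),t(J))$. If $I$ and $J$ both contain $Q$, then $s(J\cap I)=s(J)\wedge s(I)$, and likewise for $t$. Lemmas 2 and 4 give

$$V(J)-\gamma E_QV(J\cap I)\le C(J)\tag{10}$$

when $s(J),t(J)>0$, with equality under (3). If $s(J)$ or $t(J)$ is zero, the left side is zero and (10) still holds. Summing over the first $\tau\wedge K$ dates, we obtain

$$V(\mathbb R)\le E_Q\Big[\sum_{n<\tau\wedge K}\gamma^nC(J_n)+\gamma^\tau V(J_\tau)1\{\tau\le K\}\Big]+\gamma^KE_Q\big[V(J_K)1\{\tau>K\}\big].\tag{11}$$

By Lemma 1, the last term is at most $\gamma^KE[\ell(q)1\{\tau>K\}]$. This tends to zero if $\gamma<1$. It also tends to zero if $\gamma=1$ and the risk is finite, since then $\tau<\infty$ almost surely. As $V\le s\wedge t$, (9) and (11) show that every rule has risk at least $V(\mathbb R)$.

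For the additive strategy, (11) is an equality and $V=s\wedge t$ when it stops. Dropping the last term and letting $K\to\infty$ shows that its risk is at most $V(\mathbb R)$. ∎

We now return to an infinite pool of independent women. A woman of quality $q$ accepts a proposal with probability $\alpha(q)$, independently of her intervals. A refusal ends all contact with her. The man may otherwise interleave his dates and return to anyone he has met.

**Lemma 5:** Number the women in the order in which they are met. Condition on the man's random choices and on the qualities, intervals, and potential answers of all women except woman $i$. Then it is determined whether he meets woman $i$. If he does, his treatment of her is a sequential rule for a single woman with prior $F$.

**Proof:** Her data are independent of the conditioning and play no part until he meets her. Given her first $n$ intervals, we can run his strategy forward to determine whether he ever asks for date $n+1$ and, if not, whether he proposes. ∎

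Suppose that marriage pays $u(q)$ and quitting pays 0. Each date costs a constant $c>0$, each introduction costs $c_0>0$, and there is no discounting. For $m\ge0$, let $v_m=\alpha\cdot(u-m)$ and

$$G(m)=\sup E\big[v_m(q)1\{\text{propose}\}-c\tau\big],$$

where the supremum is over rules for one woman.

**Theorem 2:** Suppose that $u$ is integrable, $u$ and $\alpha$ are continuous, $\alpha$ is nonincreasing, and $\alpha u$ is nondecreasing.

(a) If $v_m$ takes both signs, choose $Q$ with $v_m(Q)=0$ and set $\ell=|v_m|$. Then $G(m)=t_0-W(s_0,t_0)$, and the additive strategy attains it. Otherwise an immediate decision attains $G(m)$.

(b) If $G(0)>c_0$, then $G(m)=c_0$ for some $m>0$. This $m$ is the greatest expected net payoff among strategies of finite expected cost. It is attained by applying the rule in (a) to one woman after another.

**Proof:** The function $v_m=\alpha u-m\alpha$ is nondecreasing, so $|v_m|$ satisfies (M). The expectation defining $G(m)$ equals $t_0$ minus the risk, and Theorem 1 applies. If $v_m$ does not take both signs, dates cannot improve the decision. This proves (a).

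The function $G$ is 1-Lipschitz, and $0\le G(m)\le E(u-m)^+\to0$. So the root exists. Let $\tau_i$ be the number of dates with woman $i$. The expected payoff of a strategy is

$$m\Pr[\text{he marries}]+\sum_iE\big[v_m(q_i)1\{\text{propose to }i\}-c\tau_i-c_01\{\text{meet }i\}\big].$$

By Lemma 5, each summand is at most $\Pr[\text{meet }i]\,(G(m)-c_0)=0$. Under the stated strategy each summand equals zero. Since $G(m)>0$, each woman gives the same positive chance of marriage. So this strategy marries almost surely, has finite expected cost, and earns $m$. ∎

Next, regard the woman as a bandit arm. Each pull has mean reward $q$, and all that it reveals is one interval. For $\gamma<1$, the Gittins index is the unique $m$ for which

$$\sup_{\tau\ge1}E\sum_{n<\tau}\gamma^n(q-m)=0.\tag{12}$$

For a trial value $m$, put

$$x(J)=\int_J(m-q)^+dF,\qquad t(J)=\frac1{1-\gamma}\int_J(q-m)^+dF,$$

and let $x_0=x(\mathbb R)$ and $t_0=t(\mathbb R)$.

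We will also need the solution of

$$v\,Y'(v)=\frac{v-Y}{1+Y},\qquad Y(0)=0.\tag{13}$$

The Briot–Bouquet theorem [9] says that $vY'=\Gamma(v,Y)$ has a unique analytic solution vanishing at 0 if $\Gamma$ is analytic, $\Gamma(0,0)=0$, and $\Gamma_Y(0,0)$ is not a positive integer. Here $\Gamma_Y(0,0)=-1$, and

$$Y(v)=\frac v2-\frac{v^2}{12}+\frac{v^3}{32}-\cdots.$$

For $v>0$, the slope in (13) is 1 on the line $Y=0$ and 0 on the line $Y=v$. So the solution extends to all $v>0$, with $0<Y<v$ and $0<Y'<1$.

**Theorem 3:** Let $0<\gamma<1$.

(a) For any interval channel, any prior with a finite mean, and any $m$, the equation

$$a(y)=y+\gamma E_m\min\{a(y),\ a(x(I)),\ t(I)\},\qquad 0\le y\le x_0,\tag{14}$$

has a unique bounded measurable solution. The Gittins index is the unique $m$ for which $a(x_0)=t_0$.

(b) For the unit channel and a uniform prior on $[b-D,b]$ with $0<D\le1$, the index is

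$$b-\rho\,Y(D/\rho),\qquad\text{where }\rho=\frac{1-\gamma}{\gamma}.$$

**Proof:** (a) The right side of (14) is a contraction in the supremum norm, and it preserves nonnegative nondecreasing functions. So the solution exists, is unique, and has both properties. With $\xi=a(x(I))\wedge t(I)$, the equation reads $H_\xi(a(y))=y$.

For $J\ni m$, put $V(J)=a(x(J))\wedge t(J)$. Then

$$V(J)-\gamma E_mV(J\cap I)=H_\xi(V(J))\le x(J),$$

with equality when $a(x(J))\le t(J)$. Also,

$$E\sum_{n<\tau}\gamma^n(q-m)=t_0-E\Big[\sum_{n<\tau}\gamma^n(m-q)^++\gamma^\tau\frac{(q-m)^+}{1-\gamma}\Big].$$

Once $m\notin J_n$, all further loss in the brackets can be avoided, by stopping or by pulling forever. We may therefore repeat (9)–(11) from the first pull onward, with $Q=m$, running cost $x$, and terminal loss $t$. The least expected loss over $\tau\ge1$ is $x_0+\gamma E_mV(I)$.

Write $a_0=a(x_0)$ and $V_0=a_0\wedge t_0$. Since $x_0=H_\xi(a_0)$, the supremum in (12) equals

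$$(t_0-V_0)+H_\xi(V_0)-H_\xi(a_0).$$

Because $H_\xi$ is strictly increasing, this has the sign of $t_0-a_0$.

(b) Take $m=b-\rho Y(D/\rho)$. Equation (14) is homogeneous, so we may rescale $F$ to have density 1. Define an increasing function $h$ by

$$r=\rho(v-Y(v)),\qquad h(r)=\rho Y(v),\qquad 0\le v\le D/\rho.$$

Its domain is $[0,r_0]$ with $r_0=m-(b-D)$. We have $h(r_0)=b-m$ and $r+h(r)\le1$. Equation (13) becomes

$$h\,h'\,\Big(1+\frac{r+h}{\rho}\Big)=r.\tag{15}$$

We claim that $a(r^2/2)=\hat a(r):=h(r)^2/(2(1-\gamma))$ solves (14). Under $P_m$ we have $I=[m-U,\,m+1-U]$ with $U$ uniform on $[0,1]$. For this choice of $a$, the event $\xi<\hat a(r)$ is the union of the disjoint events $U<r$ and $1-U<h(r)$. Hence

$$H_\xi(\hat a(r))=(1-\gamma)\hat a(r)+\gamma\int_0^r\big(\hat a(r)-\hat a(y)\big)dy+\gamma\int_0^{h(r)}\Big(\hat a(r)-\frac{y^2}{2(1-\gamma)}\Big)dy.$$

This vanishes at $r=0$. Its derivative is $\hat a'(r)\,(1-\gamma+\gamma(r+h))$, which equals $r$ by (15). So it equals $r^2/2$, as claimed. Finally $\hat a(r_0)=t_0$, and (a) applies. ∎

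We last require certainty. The man may propose only when $J\subset(Q,\infty)$, he must marry with probability 1, and he minimizes the expected number of dates. The acceptance probability $\alpha$ is now any measurable function. Let

$$p(q)=P_q(Q\notin I)=P_Q(q\notin I)$$

be the chance that one date separates $q$ from $Q$. We assume $\int_{q>Q}\alpha p\,dF>0$, since otherwise he can never marry. For $z>0$, define

$$N(z)=\int\frac{dF(q)}{\max(p(q),z)},\qquad R(z)=\int_{q>Q}\alpha(q)\min\Big(1,\frac{p(q)}z\Big)dF(q),$$

and let $\Lambda$ be the infimum of $N(z)/R(z)$ over the positive values $z=p(Q')$ with $Q'>Q$.

**Theorem 4:** For every prior, interval channel, and acceptance probability as above, every strategy takes at least $\Lambda/2$ dates in expectation. The two-threshold strategy with $z=p(Q')>0$ takes at most $N(z)/R(z)$. So the infimum over two-threshold strategies is at most twice the optimum. The constant 2 cannot be lowered, even for the unit channel with no refusals.

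**Proof:** *Upper bound.* The two-threshold strategy continues exactly while $J$ contains both $Q$ and $Q'$. For a woman of quality $q$, each date is the last with probability

$$1-P_Q(q,Q'\in I)\ge\max(p(q),z).$$

So she takes at most $N(z)$ dates on average. If $q>Q$, this inequality is an equality, and each date leads to a proposal with probability $p(q)$. The chance of marrying a given woman is therefore $R(z)$. By Wald's identity, the expected total is at most $N(z)/R(z)$.

*Lower bound.* By Lemma 5 and summation over women, it suffices to show that every rule for one woman satisfies

$$E\tau\ge\frac\Lambda2\Pr[\text{marriage}].\tag{16}$$

By truncation and monotone convergence, we may assume $\tau\le K$. Let $d(q)=E_q\tau$, and let $\sigma_q$ be the first date whose interval excludes $q$. Lemma 1 gives $d(q)\ge E_Q[\tau\wedge\sigma_q]$.

A proposal requires a date that excludes $Q$. So, again by Lemma 1, a woman with $q>Q$ receives a proposal with probability at most

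$$\pi(q):=p(q)\,E_Q[\tau\wedge\sigma_q]=P_Q(\sigma_q\le\tau).$$

Take any other quality $q'$. Under $P_Q$, each date excludes $q$ or $q'$ with probability at most $p(q)+p(q')$. Therefore

$$\pi(q)\le P_Q(\sigma_q\wedge\sigma_{q'}\le\tau)\le\big(p(q)+p(q')\big)E_Q[\tau\wedge\sigma_q\wedge\sigma_{q'}]\le\big(p(q)+p(q')\big)d(q').\tag{17}$$

Let $\Phi$ be the least nonnegative concave function on $[0,\infty)$ with $\Phi(p(q))\ge\pi(q)$ for all $q>Q$. Since $\pi\le\min(1,Kp)$, we have $\Phi(y)\le\min(1,Ky)$. It follows that

$$\Phi(y)=\int_{(0,\infty)}\min(1,y/z)\,\kappa(dz),\qquad\text{where }\kappa(dz)=-z\,\Phi''(dz)\ge0.$$

On any open interval free of the values $p(q)$ with $q>Q$, the function $\Phi$ is affine, since otherwise a chord would lower it. So $\kappa$ is carried by the closure of those values. As $N$ and $R$ are continuous, $N\ge\Lambda R$ holds $\kappa$-almost everywhere.

By (17), the affine function $y\mapsto(y+p(q'))\,d(q')$ lies above $\Phi$. Divide by $y$ and set $y=p(q')$, or let $y\to0$ if $p(q')=0$. This gives

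$$\int\frac{\kappa(dz)}{\max(p(q'),z)}\le2\,d(q').$$

Integrating over $q'$, we obtain

$$2E\tau\ge\int N\,d\kappa\ge\Lambda\int R\,d\kappa=\Lambda\int_{q>Q}\alpha(q)\,\Phi(p(q))\,dF\ge\Lambda\Pr[\text{marriage}],$$

which is (16).

*Sharpness.* Take the unit channel, $\alpha=1$, a small $\delta>0$, and the following prior.

| Quality | $Q-\delta$ | $Q$ | $Q+\delta^2$ | $Q+1$ |
|---|---|---|---|---|
| Probability | $1-2\delta^2-\delta^3$ | $\delta^2$ | $\delta^2$ | $\delta^3$ |

Consider a two-threshold strategy, with $z=\min(1,Q'-Q)$. It spends at least $1/(\delta+z)$ dates in expectation on a woman of the lowest quality. Its chance of marriage per woman is $R(z)=\delta^2\min(1,\delta^2/z)+\delta^3$. For $0<z\le1$,

$$(\delta+z)R(z)\le\delta^3\big(\min(1,\delta^2/z)+z+2\delta\big)\le\delta^3(1+\delta)^2.$$

So every two-threshold strategy takes at least $(1-O(\delta))\,\delta^{-3}$ dates.

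Now let the man reject a woman if her first interval contains $Q-\delta$, and otherwise follow the two-threshold rule with $Q'=Q+\delta^2$. The two middle qualities pass this first screen with probabilities $\delta$ and $\delta+\delta^2$. They then take at most $\delta^{-2}$ further dates in expectation, so a woman takes $1+O(\delta)$ dates on average. Every qualified woman who passes the screen receives a proposal, so the chance of marriage per woman is at least $2\delta^3$. The expected total is at most $(\frac12+O(\delta))\,\delta^{-3}$. ∎

## Data

The values in this section are calculated, not simulated.

To illustrate Theorem 1, take the unit channel and eight equally likely qualities $\frac1{16},\frac3{16},\dots,\frac{15}{16}$. Let $Q=\frac12$, $\ell=8$, $c=0.4$, and $\gamma=1$. Then $s$ and $t$ count the unqualified and qualified values that are still possible. Equation (1) gives $w=0$. With $A=B$, equation (2) says that $z=A(s)$ solves

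$$z+\sum_{j=1}^3\Big[(z-A(j))^++(z-j+A(j))^+\Big]=0.4\,s,\qquad 0\le s\le4.$$

The solution and the resulting risks are as follows.

| $s$ | $A(s)$ | $W(s,1)$ | $W(s,2)$ | $W(s,3)$ | $W(s,4)$ |
|---|---|---|---|---|---|
| 1 | 0.40 | 0.80 | 1 | 1 | 1 |
| 2 | 0.60 | 1 | 1.20 | 1.30 | 1.38 |
| 3 | 0.70 | 1 | 1.30 | 1.40 | 1.48 |
| 4 | 0.78 | 1 | 1.38 | 1.48 | 1.56 |

As an independent check, all sixteen risks agree with the dynamic programming recursion

$$W(s,t)=\min\Big\{s,\ t,\ \frac{0.4(s+t)+\sum_{1\le i<s}W(i,t)+\sum_{1\le j<t}W(s,j)}{s+t-1}\Big\}.$$

The next table applies Theorem 4 as $\varepsilon=\Pr[q>Q]$ tends to zero. In each row the optimal expected number of dates lies between $\Lambda/2$ and $\Lambda$.

| Prior | Channel | $\alpha(q)$ | $\Lambda$ is asymptotic to |
|---|---|---|---|
| Uniform on $[0,1]$ | Unit | $(1-q)^k$, fixed $k\ge0$ | $(k+1)\,\varepsilon^{-k-1}\ln(1/\varepsilon)$ |
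| Standard Gaussian | Unit, or Gaussian with error bars | $1$ | $1/\varepsilon$ |

In the first row, $N/R$ is nondecreasing for $z\ge\varepsilon$. For $z\le\varepsilon\le Q$ we have $N(z)=2+\ln(Q\varepsilon/z^2)$ and $R(z)\le\varepsilon^{k+1}/(k+1)$. This gives the lower estimate, and $z=\varepsilon/\ln(1/\varepsilon)$ matches it. The case $k=0$ is the order of growth suspected in [15].

In the second row, $N\ge1$ and $R\le\varepsilon$. Taking $Q'=Q+Q^{-2}$ gives $R\ge\Pr[q>Q']\sim\varepsilon$, with $z$ of order $Q^{-2}$. Also $N\le1/p(Q/2)+\Pr[q>Q/2]/z\to1$. So the logarithm disappears for a Gaussian population.

## Merits, Limitations, and Open Problems

The prior and the channel need no smoothness, symmetry, or conjugacy. Atoms and gaps are allowed, and one date may move both ends of the interval. Interval evidence therefore gives a class of learning problems with a continuum of types in which testing, search, and bandit allocation can all be solved exactly.

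The main limitation is that the likelihood must be constant on each interval. Gaussian estimates without error bars do not have this property. Since hiding the error bar can only increase the risk, Theorem 1 gives a lower bound for that model, but it does not give the optimal rule. We have also assumed that the prior and the channel are known.

Condition (M) is needed in our proof of Theorem 1, although Theorem 4 does not use it. We have not found the exact test without (M). Such a test would extend Theorem 2 to women whose chance of accepting falls very steeply with quality. We also do not know whether an identity like (8) holds with three or more terminal decisions. Finally, our women accept with fixed probabilities and learn nothing themselves. If each partner must certify the other, it remains open whether separate two-threshold strategies come within a constant factor of the best coordinated strategy.
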